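\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\smallskip}
\def\R{\mathbb{R}}
\def\1{{\bf 1}}
\def\a{\alpha}
\def\e{\varepsilon}
\def\bx{{\mathbf x}}
\def\bw{{\mathbf w}}
\def\bz{{\mathbf z}}
\def\bg{{\mathbf g}}
\def\bh{{\mathbf h}}
\def\bp{{\mathbf p}}
\def\bu{{\mathbf u}}
\def\bv{{\mathbf v}}

\begin{document}

\title{Subgradient-push without uniform connectivity or bounded subgradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the subgradient-push method, by which $n$ nodes minimize a sum of convex functions over time-varying directed graphs. Nedi\'c and Olshevsky proved its convergence for uniformly strongly connected graphs and bounded subgradients. We replace the first assumption by a joint condition on the graphs and the stepsizes. We weaken the second to quadratic growth of the functions, and remove it altogether by a local safeguard that acts finitely many times. The condition has the correct exponents. Let $n\ge3$, let the stepsize be $t^{-\beta}$ with $0<\beta<1$, and allow the network $c\ln t$ steps to become connected at time $t$. Then the iterates converge if $c\ln(n!)<2\beta-1$ and can fail to converge if $c\ln(n!)>2\beta-1$. For Lipschitz functions, convergence of the objective values to the optimum is guaranteed exactly when $c\ln(n!)<\beta$. On $B$-strongly-connected graphs we prove the rate $O(\ln t/\sqrt t)$ without time averaging. We also lower its worst-case network constant from $n^{2nB}$ to $(n\cdot n!)^B$, up to polynomial factors, and show that this order is attained.
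\end{abstract}

\section{Introduction}
We consider a network of $n$ nodes that must minimize a sum of convex functions, each of which is available at one node only. Such problems arise in estimation, control and learning when the data cannot be gathered in one place. Our concern is with networks whose links are one-way and change over time.

The basic method for this setting is the subgradient-push of Nedi\'c and Olshevsky \cite{NO}. It inserts subgradient steps into the push-sum protocol \cite{KDG}, a combination studied earlier on fixed graphs in \cite{TLR}. The main theorem of \cite{NO} says that all nodes converge to a common minimizer if the graphs are jointly strongly connected over blocks of a fixed length $B$ and the subgradients are bounded. A second theorem gives the rate $O(\ln t/\sqrt t)$ for time averages of the iterates, with a worst-case constant of order $n^{2nB}$.

We prove convergence with neither assumption, and we determine how quickly connectivity may deteriorate. There turn out to be two thresholds. Below the first, the iterates converge. Between the two, the nodes agree and the objective values approach the optimum, but the iterates may wander forever. From the second on, even the values may fail to approach the optimum. The same estimates identify the network constant in the rate, up to polynomial factors.

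The closest work on this method is that of Lin and Liu \cite{LL1,LL2}, who obtain the rate $O(1/\sqrt t)$ with a stepsize tuned to the horizon. The bounds of \cite{LL1} keep both assumptions and the network constant of \cite{NO}. For averaging alone, Olshevsky, Paschalidis and Spiridonoff \cite{OPS} give a sufficient condition that permits logarithmically growing connectivity intervals. A modified subgradient-push on random graphs is analyzed in \cite{RG}. Last-iterate rates for the projected decentralized subgradient method appear in \cite{WYDW}.

Unbounded subgradients are well understood for a single node, where normalizing the step suffices \cite{Shor,Grimmer,LZZS}. In a network, separate normalization at each node distorts the relative weights of the functions. Existing remedies include a common normalization computed by max-consensus \cite{ZT} and expanding truncations \cite{LC}. Gradient-push is analyzed for strongly convex functions with Lipschitz gradients in \cite{NO2}. Nearest to our safeguard is the taming rule of Wu, Yin and Dai \cite{WYD}, which damps a large direction while retaining a strongly monotone part. Their results concern strongly convex functions of polynomial growth on a fixed undirected graph. We need neither strong convexity nor a growth bound.

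Our lower bounds concern subgradient-push only. Other algorithms scale much better when balanced gossip matrices are available \cite{KBGF} or, in the case of averaging, when nodes may exchange entire communication histories \cite{Vig}.

Section~\ref{sec:results} describes the algorithm and states the results. Section~\ref{sec:push} estimates the effect of perturbations on push-sum. Section~\ref{sec:conv} proves the convergence results, Section~\ref{sec:ex} gives the matching counterexamples, and Section~\ref{sec:concl} lists what remains open.

\noindent{\bf Notation}: Vectors in $\R^d$ are bold, a prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $\1$ is the all-ones vector. We write $a_+=\max\{a,0\}$. Intervals of time contain integers only.

\section{Problem, Algorithm and Main Results}\label{sec:results}
There are $n\ge2$ nodes, and their task is to
\[\hbox{minimize } F(\bz)=\sum_{i=1}^n f_i(\bz)\quad\hbox{over }\bz\in\R^d.\]
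Throughout, each $f_i:\R^d\to\R$ is convex and the set $Z^*$ of minimizers is nonempty. The optimal value is $F^*$. When the subgradients of each $f_i$ have norm at most $L_i$, we put $L=\sum_iL_i$.

At time $t\ge0$, messages travel along the edges of a directed graph $G(t)$ with a self-loop at every node. Node $i$ has in-neighborhood $N_i^{\rm in}(t)$ and knows its out-degree $d_i(t)$, both including the self-loop. Let $A_{ij}(t)=1/d_j(t)$ for $j\in N_i^{\rm in}(t)$, and $A_{ij}(t)=0$ otherwise. The matrix $A(t)$ is column-stochastic.

We call a time interval {\em connecting} if the union of its graphs is strongly connected. The sequence is {\em $B$-strongly-connected} if every block $[kB,(k+1)B)$ is connecting, and {\em uniformly strongly connected} if this holds for some $B$. For $c>0$, let $\mathcal G(c)$ be the larger class of sequences for which $[t,t+\lceil c\ln t\rceil)$ is connecting for all large $t$.

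\subsection{The method and its safeguard}
Starting from $y_i(0)=1$ and arbitrary $\bx_i(0)$, node $i$ computes for $t\ge1$
\begin{equation}\label{eq:method}
\begin{aligned}
\bw_i(t)&=\sum_jA_{ij}(t-1)\bx_j(t-1),&\qquad y_i(t)&=\sum_jA_{ij}(t-1)y_j(t-1),\\
\bz_i(t)&=\bw_i(t)/y_i(t),&\bx_i(t)&=\bw_i(t)-\a(t)\bh_i(t).
\end{aligned}
\end{equation}
The stepsizes $\a(t)$ are always positive and non-increasing. Let $\bg_i(t)$ be any subgradient of $f_i$ at $\bz_i(t)$. The {\em original method} of \cite{NO} takes $\bh_i(t)=\bg_i(t)$. The {\em safeguarded method} uses non-decreasing thresholds $\ell(t)\ge1$ and takes
\begin{equation}\label{eq:safe}
\bh_i(t)=\theta_i(t)\bg_i(t)+(1-\theta_i(t))\bz_i(t),\qquad
\theta_i(t)=\frac{\ell(t)}{\max\{\ell(t),\|\bg_i(t)\|\}}.
\end{equation}
Thus a large subgradient is clipped, and the clipped fraction is replaced by a pull toward the origin. No additional communication is needed.

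Some safeguard is necessary for general convex functions. On the complete graph with $f_i(z)=z^4$, $x_i(0)=1$ and $\a(t)=1/t$, the original method gives $z(t+1)=z(t)(1-4z(t)^2/t)$, so $z(t)^2\ge t$ by induction.

We will use the averages
\[\bar\bx(t)=\frac1n\sum_i\bx_i(t),\qquad
\widetilde\bz_i(t)=\frac1{S(t)}\sum_{s=1}^t\a(s)\bz_i(s),\qquad\hbox{where }S(t)=\sum_{s=1}^t\a(s).\]

\subsection{Our results}
The network enters through one quantity, which is defined for every graph sequence. Let $\Phi(t,s)=A(t-1)\cdots A(s)$, with $\Phi(s,s)=I$, and set
\[K_{ij}(t,s)=\frac{\Phi_{ij}(t,s)}{y_i(t)}-\frac1n,\qquad
\kappa_t(\tau)=\max_{i,j}\ \max_{0\le s\le t-\tau}|K_{ij}(s+\tau,s)|,\qquad
\Gamma(t)=1+\sum_{\tau=1}^t\kappa_t(\tau).\]
The number $K_{ij}(t,s)$ is the deviation from the average caused at node $i$ and time $t$ by a unit perturbation at node $j$ and time $s$. The function $\Gamma$ is non-decreasing. Lemma~\ref{lem:key} will show that it is governed by the smallest weight
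\[\delta(t)=\min_i\min_{0\le s\le t}y_i(s).\]
In particular, $\Gamma$ is bounded under uniform strong connectivity. Finally, put $\e(t)=\Gamma(t)S(t)/t$.

\begin{theorem}\label{thm:main}
Let $\{G(t)\}$ be any graph sequence, and suppose that
\begin{equation}\label{eq:cond}
\sum_{t=1}^\infty\a(t)=\infty,\qquad\sum_{t=1}^\infty\a(t)\e(t)<\infty.
\end{equation}
Suppose also that one of the following holds:
\begin{enumerate}
\item[(i)] The safeguarded method is used, $\ell(t)\to\infty$, and $\ell(t)\e(t)\to0$.
\item[(ii)] The original method is used, $\e(t)\to0$, and $f_i(\bz)\le C(1+\|\bz\|^2)$ for some $C$ and all $i,\bz$.
\end{enumerate}
Then all the sequences $\bz_i(t)$ converge to the same point of $Z^*$, and $F(\widetilde\bz_i(t))-F^*=O(1/S(t))$. In case (i), $\bh_i(t)=\bg_i(t)$ for all large $t$.
\end{theorem}

To compare with \cite[Theorem 1]{NO}, assume uniform strong connectivity, $\sum\a(t)=\infty$ and $\sum\a(t)^2<\infty$. Hardy's inequality $\sum(S(t)/t)^2\le4\sum\a(t)^2$ gives \eqref{eq:cond}, and Cauchy--Schwarz gives $\e(t)=O(t^{-1/2})$. Hence case (ii) contains that theorem, and case (i) with $\ell(t)=\ln(e+t)$ extends it to all convex functions. The stepsize $1/(\sqrt t\ln(t+1))$ then yields both convergence of the iterates and the rate $O(\ln t/\sqrt t)$, with no growth assumption.

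The next theorem locates the two thresholds. It shows that the conditions on $\e(t)$ in Theorem~\ref{thm:main} have the correct exponents.

\begin{theorem}\label{thm:thresh}
Let $n\ge3$, $c>0$, $\sigma=c\ln(n!)$, and $\a(t)=t^{-\beta}$ with $0<\beta<1$.
\begin{enumerate}
\item[(a)] If $\sigma<2\beta-1$, the conclusions of Theorem~\ref{thm:main} hold on every sequence in $\mathcal G(c)$. This applies to the safeguarded method with $\ell(t)=\ln(e+t)$ and arbitrary convex functions, and to the original method under quadratic growth.
\item[(b)] If $\sigma<\beta$ and the subgradients are bounded, the original method satisfies $\bz_i(t)-\bz_j(t)\to0$ and $F(\bz_i(t))\to F^*$ for all $i,j$, on every sequence in $\mathcal G(c)$.
\item[(c)] If $2\beta-1<\sigma<\beta$, there are a sequence in $\mathcal G(c)$, Lipschitz convex functions on $\R^2$, and a run of the original method in which no $\bz_i(t)$ converges.
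\item[(d)] If $\sigma\ge\beta$, there are a sequence in $\mathcal G(c)$, Lipschitz convex functions on $\R$, and a run of the original method in which $F(z_n(t))\not\to F^*$.
\end{enumerate}
\end{theorem}

We turn to explicit rates. Fix $\bz^*\in Z^*$, and let $R=\|\bar\bx(0)-\bz^*\|$ and $X=\sum_j\|\bx_j(0)-\bar\bx(0)\|$.

\begin{theorem}\label{thm:rate}
Run the original method with bounded subgradients on any graph sequence. Let $t\ge1$, $\Gamma=\Gamma(t)$, and let $i$ be any node.
\begin{enumerate}
\item[(a)] If $\a(s)=\gamma/\sqrt s$, then
\[\max\{F(\bz_i(t)),F(\widetilde\bz_i(t))\}-F^*\le\frac{nR^2}{2\gamma\sqrt t}
+\left(7\sqrt\Gamma\,LX+29\gamma\Gamma L^2\right)\frac{1+\ln t}{\sqrt t}.\]
\item[(b)] If $\a(s)=\gamma/\sqrt t$ for $s\le t$, then
\[F(\widetilde\bz_i(t))-F^*\le\frac{nR^2}{2\gamma\sqrt t}+\frac{7\gamma\Gamma L^2}{\sqrt t}+\frac{3\Gamma LX}{t}.\]
\end{enumerate}
If the sequence is $B$-strongly-connected, then, with absolute implied constants,
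\[\Gamma=O\left(\frac{n^2B}{\delta(t)}\ln\frac{nB}{\delta(t)}\right)\qquad\hbox{and}\qquad
\Gamma=O\left(nB^2\ln n\cdot(n\cdot n!)^B\right).\]
\end{theorem}

The corresponding constant in \cite[Theorem 2]{NO} is $d/(\delta(1-\lambda))$, where $\delta=\inf_t\delta(t)$ and $\lambda$ is a geometric mixing rate. We always have $\Gamma\le1+8/(\delta(1-\lambda))$; see Remark~\ref{rem:lambda}. Theorem~\ref{thm:rate} shows that the dimension is not needed and that $\lambda$ can be eliminated at polynomial cost. Our last theorem shows that the remaining dependence is real.

\begin{theorem}\label{thm:lower}
Consider the original method with $\a(t)=\gamma/\sqrt t$, $d=1$ and $L=3$.
\begin{enumerate}
\item[(a)] For every uniformly strongly connected sequence with $\delta_\infty:=\liminf_t\min_iy_i(t)<1/n$, there are functions such that
\[\limsup_{t\to\infty}\sqrt t\,\max_i\,(F(z_i(t))-F^*)\ge\frac{\gamma}{2n\delta_\infty}.\]
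If the sequence is periodic, then $\delta_\infty\le n\inf_t\delta(t)$.
\item[(b)] For all $n\ge3$ and $B\ge1$, there are a periodic $B$-strongly-connected sequence, functions, and a run with $R=X=0$ such that
\[F(\widetilde z_n(t))-F^*\ge\frac{\gamma\,(n\cdot n!)^B}{4n^5B}\cdot\frac{\ln(t/(4n^2B))}{\sqrt t}\qquad\hbox{for all }t\ge4n^2B.\]
\end{enumerate}
\end{theorem}

Thus, for the stepsize and the time averages of \cite{NO}, neither the factor $\ln t$ nor the base $n\cdot n!$ can be improved.

\section{Perturbed Push-Sum without Uniform Connectivity}\label{sec:push}
In this section the vectors $\bh_i(t)$ in \eqref{eq:method} are arbitrary. Our goal is the following lemma on the disagreement
\[E(t)=\max_i\|\bz_i(t)-\bar\bx(t-1)\|.\]

\begin{lemma}\label{lem:key}
Let $t\ge1$.
\begin{enumerate}
\item[(a)] We have $\Gamma(t)\ge1/(n\delta(t))$ and $\kappa_t(t)\le\min\{1,\Gamma(t)/t\}$. If $\sum_j\|\bh_j(s)\|\le H$ for $1\le s<t$, then
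\[E(t)\le\kappa_t(t)X+2H\e(t).\]
\item[(b)] If every block $[kB,(k+1)B)$ contained in $[0,t)$ is connecting, then
\[\Gamma(t)\le1+Q\ln(1+2nQ),\qquad\hbox{where }Q=12n^2B/\delta(t).\]
\item[(c)] Under the hypothesis of (b), $\delta(t)\ge n^2/(n\cdot n!)^B$. If every interval of length $B$ in $[0,t)$ is connecting, then $\delta(t)\ge n/(n!)^B$.
\end{enumerate}
\end{lemma}

We first study a single perturbation. Fix $s$ and $j$, and for $t\ge s$ put $r_i(t)=\Phi_{ij}(t,s)/y_i(t)$. Then
\begin{equation}\label{eq:P}
r(t+1)=P(t)r(t),\qquad P_{ik}(t)=\frac{A_{ik}(t)y_k(t)}{y_i(t+1)}.
\end{equation}
The matrix $P(t)$ is row-stochastic and satisfies $y(t+1)'P(t)=y(t)'$; this form of push-sum is also used in \cite{LL1}. Define
\[\rho(t)=\max_ir_i(t)-\min_ir_i(t),\qquad V(t)=\sum_iy_i(t)\left(r_i(t)-\frac1n\right)^2.\]
By \eqref{eq:P}, both $\rho(t)$ and $\max_i|r_i(t)-1/n|$ are non-increasing. Since $\sum_iy_i=n$ and $\sum_iy_ir_i=1$, the number $1/n$ lies between the smallest and largest $r_i$, and $V=\sum_iy_ir_i^2-1/n\le\max_ir_i-1/n$. Consequently,
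\begin{equation}\label{eq:V}
|K_{ij}(t,s)|\le\rho(t),\qquad V(t)\le\rho(t),\qquad V(t)\le n\rho(t)^2.
\end{equation}
The next lemma applies the cut argument of \cite{NOOT} to a weighted variance of the kind used in \cite{TN}.

\begin{lemma}\label{lem:cut}
Suppose that all weights are at least $\delta$. If $s\le a<b$ and $[a,b)$ is connecting, then
\[V(a)-V(b)\ge\frac{\delta}{2n^2}\,\rho(a)^2.\]
\end{lemma}
\begin{pf}
Let $I_i(t)$ be the smallest real interval containing $r_k(t)$ for all $k\in N_i^{\rm in}(t)$. Expanding the squares gives
\[V(t)-V(t+1)=\sum_{i,k}A_{ik}(t)y_k(t)\,(r_k(t)-r_i(t+1))^2\ge\frac{\delta}{2n}\sum_i|I_i(t)|^2,\]
where for each $i$ we kept the terms at the endpoints of $I_i(t)$.

The values $r_i(a)$ divide their range into at most $n-1$ disjoint open gaps. A gap $J$ splits the nodes into those below it and those above it. Let $t\in[a,b)$ be the first time at which an edge joins the two groups, in either direction. Up to time $t$, each group stays on its side of $J$. The head $i$ of that edge is its own in-neighbor, so $J\subset I_i(t)$. As the gaps are disjoint,
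\[\sum_{t\in[a,b)}\sum_i|I_i(t)|^2\ge\sum_J|J|^2\ge\frac{\rho(a)^2}{n}.\]
Summing the first inequality over $[a,b)$ finishes the proof.
\end{pf}

The bound $V\le\rho$ now plays the role of a Nash inequality; see \cite{SZ} for this technique in inhomogeneous Markov chains.

\begin{lemma}\label{lem:decay}
Suppose that the sequence is $B$-strongly-connected and all weights are at least $\delta$. With $Q=12n^2B/\delta$,
\[\rho(s+\tau)\le\frac Q\tau\,e^{-\tau/(2nQ)}\qquad\hbox{for all }\tau\ge1.\]
\end{lemma}
\begin{pf}
For $\tau<3B$, the right side exceeds $1/\delta\ge\rho(s)$. So let $\tau\ge3B$, and put $m=\lfloor\tau/(3B)\rfloor$ and $\eta=\delta/(2n^2)$. Then $m\ge\tau/(6B)$, that is, $\eta m\ge\tau/Q$.

Number the multiples of $B$ that are at least $s$ by $k=0,1,\ldots$, and let $V_k,\rho_k$ be the values at these times. By Lemma~\ref{lem:cut} and \eqref{eq:V},
\[V_k-V_{k+1}\ge\eta\rho_k^2\ge\eta\max\{V_k^2,V_k/n\}.\]
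The first term in the maximum gives $1/V_{k+1}\ge1/V_k+\eta$ whenever $V_{k+1}>0$, so $V_m\le1/(\eta m)$. The second then gives $V_{2m}\le e^{-\eta m/n}/(\eta m)$. Summing over $2m\le k<3m$ yields $\eta m\rho_{3m-1}^2\le V_{2m}$. The time numbered $3m-1$ precedes $s+\tau$, and therefore
\[\rho(s+\tau)\le\rho_{3m-1}\le\frac{e^{-\eta m/(2n)}}{\eta m}\le\frac Q\tau e^{-\tau/(2nQ)}.\]
\end{pf}

\begin{pf}[Proof of Lemma~\ref{lem:key}]
(a) For $1\le s\le t$ we have $\kappa_t(1)\ge K_{ii}(s,s-1)\ge1/(ny_i(s))-1/n$, which gives the bound on $\Gamma(t)$. By \eqref{eq:P}, $\kappa_t(\tau)$ is non-increasing in $\tau$, so $\kappa_t(t)\le\Gamma(t)/t$. Also $\kappa_t(t)\le1$, because all $r_i$ lie in $[0,1]$ when $s=0$.

Unrolling \eqref{eq:method}, and using $\1'A(s)=\1'$ and $\sum_jK_{ij}(t,0)=0$, we get
\begin{equation}\label{eq:unroll}
\bz_i(t)-\bar\bx(t-1)=\sum_jK_{ij}(t,0)(\bx_j(0)-\bar\bx(0))-\sum_{s=1}^{t-1}\a(s)\sum_jK_{ij}(t,s)\bh_j(s).
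\end{equation}
The sequences $\kappa_t(t-s)$ and $\a(s)$ are oppositely ordered in $s$. For $t\ge2$, Chebyshev's sum inequality therefore gives
\[\sum_{s=1}^{t-1}\kappa_t(t-s)\a(s)\le\frac{\Gamma(t)S(t)}{t-1}\le2\e(t),\]
and the bound on $E(t)$ follows.

(b) Replace all graphs from time $t$ on by the complete graph. This preserves $\Gamma(t)$, makes the sequence $B$-strongly-connected, and gives $y(s)=\1$ for $s>t$. Lemma~\ref{lem:decay} applies with $\delta=\delta(t)$. It remains to use $\sum_{\tau\ge1}e^{-x\tau}/\tau=-\ln(1-e^{-x})\le\ln(1+1/x)$.

(c) Extend the sequence to negative times by complete graphs, with all weights equal to $1$. Fix $T\le t$ and a node $i$. Define sets backward in time by
\[U(T)=\{i\},\qquad U(s)=\bigcup_{k\in U(s+1)}N_k^{\rm in}(s)\supset U(s+1).\]
At time $s$, a node of $U(s)$ has at least one out-neighbor in $U(s+1)$ and at most $n-|U(s+1)|$ elsewhere. Hence
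\[\sum_{k\in U(s+1)}y_k(s+1)\ge\frac{1}{n+1-|U(s+1)|}\sum_{k\in U(s)}y_k(s).\]
As we cross a connecting interval backward, $U$ gains a node unless it already contains all nodes.

Going backward from $T$, we meet at most $B-1$ steps with denominator at most $n$, and then complete blocks. In the $m$th block, $1\le m\le n-1$, every denominator is at most $n+1-m$. After these blocks, $U$ contains all nodes and has total weight $n$. Thus $y_i(T)\ge n\cdot n^{-(B-1)}(n!)^{-B}$. Under the stronger hypothesis, we may align the blocks with $T$, and the factor $n^{-(B-1)}$ disappears.
\end{pf}

\begin{corollary}\label{cor:log}
On a sequence in $\mathcal G(c)$, we have $\Gamma(t)=O(t^\sigma\ln^2t)$ with $\sigma=c\ln(n!)$. If $\a(t)=t^{-\beta}$ with $0<\beta<1$, then $\e(t)=O(t^{\sigma-\beta}\ln^2t)$.
\end{corollary}
\begin{pf}
Suppose that the property defining $\mathcal G(c)$ holds from time $s_0\ge2$ on, and let $B=\lceil c\ln t\rceil$. An interval of length $B$ starting in $[s_0,t)$ is connecting. For large $t$, so is one starting before $s_0$, since it contains $[s_0,s_0+\lceil c\ln s_0\rceil)$. Lemma~\ref{lem:key}(c) gives $1/\delta(t)=O(t^\sigma)$, and part (b) gives the bound on $\Gamma$. Finally, $S(t)/t=O(t^{-\beta})$.
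\end{pf}

\begin{remark}\label{rem:lambda}
The parameter $\lambda$ of \cite[Corollary 2]{NO} satisfies $|\Phi_{ij}(t,s)-\phi_i(t-1)|\le4\lambda^{t-s-1}$ for certain vectors $\phi$. Since $y_i(t)/n$ is a convex combination of the entries in row $i$ of $\Phi(t,s)$, we get $\kappa_t(\tau)\le8\lambda^{\tau-1}/\delta$. Thus $\Gamma(t)\le1+8/(\delta(1-\lambda))$.
\end{remark}

\section{Convergence Results for the Subgradient-Push Method}\label{sec:conv}
The main difficulty in Theorem~\ref{thm:main} is to show that the iterates stay bounded. Convexity helps here: a step against a large subgradient, once the subgradient is centered at the optimum, points toward the optimum. The safeguard ensures that this gain outweighs the square of the step, and an energy argument then bounds $\bar\bx(t)$. Lemma~\ref{lem:key} transfers the bound to every node, however small its weight.

Fix $\bz^*\in Z^*$. By the subdifferential sum rule, there are $\bp_i\in\partial f_i(\bz^*)$ with $\sum_i\bp_i=0$. Put
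\[a_i(t)=(\bh_i(t)-\bp_i)'(\bz_i(t)-\bz^*).\]
To treat both cases of Theorem~\ref{thm:main} together, we write $\ell(t)=1$ in the estimates for case (ii).

\begin{lemma}\label{lem:dir}
In either case of Theorem~\ref{thm:main}, there is a constant $C_1$ such that $\|\bh_i(t)\|\le C_1(\ell(t)+\|\bz_i(t)\|)$ for all $i$ and $t$, and such that for all large $t$,
\[a_i(t)\ge0,\qquad\|\bh_i(t)-\bp_i\|^2\le C_1(1+\ell(t)a_i(t)).\]
\end{lemma}
\begin{pf}
We suppress $i$ and $t$. The function $\varphi(\bz)=f(\bz)-f(\bz^*)-\bp'(\bz-\bz^*)$ is convex and nonnegative, and $\bu=\bg-\bp$ is a subgradient of it at $\bz$. Therefore
\begin{equation}\label{eq:inward}
\bu'(\bz-\bz^*)\ge\bu'\bv-\varphi(\bz^*+\bv)\qquad\hbox{for all }\bv.
\end{equation}
In particular, $\bu'(\bz-\bz^*)\ge(\|\bu\|-m)_+$, where $m=\max_{\|\bv\|\le1}\varphi(\bz^*+\bv)$.

In case (i), $\|\bh\|\le\ell+\|\bz\|$ by \eqref{eq:safe}. Take $t$ so large that $\ell\ge2(\|\bp\|+m)+\|\bp-\bz^*\|^2$; then $\|\theta\bu\|\le2\ell$. If $\theta=1$, then $a\ge(\|\bu\|-m)_+$. So either $\|\bu\|\le2m$, or $a\ge\|\bu\|/2$ and $\|\bu\|^2\le4\ell a$. If $\theta<1$, then $\theta\|\bg\|=\ell$ and $\bh-\bp=\theta\bu+(1-\theta)(\bz-\bp)$. Moreover,
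\[\theta\bu'(\bz-\bz^*)\ge\ell-\|\bp\|-m,\qquad
(\bz-\bp)'(\bz-\bz^*)\ge\tfrac12\|\bz-\bp\|^2-\tfrac12\|\bp-\bz^*\|^2.\]
Hence $a\ge\ell/2+(1-\theta)\|\bz-\bp\|^2/2$, and
\[\|\bh-\bp\|^2\le8\ell^2+2(1-\theta)\|\bz-\bp\|^2\le16\ell a.\]

In case (ii), $a=\bu'(\bz-\bz^*)\ge0$, and $\varphi(\bz^*+\bv)\le C'(1+\|\bv\|^2)$ for some $C'>0$. Taking $\bv=\bu/(2C')$ in \eqref{eq:inward} gives $\|\bu\|^2\le4C'a+4C'^2$. Since $a\le\|\bu\|\|\bz-\bz^*\|$, this also gives $\|\bu\|\le4C'\|\bz-\bz^*\|+2C'$.
\end{pf}

\begin{lemma}\label{lem:bounded}
Under the hypotheses of Theorem~\ref{thm:main}, the sequences $\bz_i(t)$ are bounded.
\end{lemma}
\begin{pf}
Let $\bx_i^\circ(t),\bz_i^\circ(t)$ be generated by \eqref{eq:method} from $\bx_i^\circ(0)=0$, with the constant directions $\bp_i$. Then $\sum_i\bx_i^\circ(t)=0$, so Lemma~\ref{lem:key}(a) gives $\|\bz_i^\circ(t)\|\le2\e(t)\sum_j\|\bp_j\|$. Define
\[\bu_i(t)=\frac{\bx_i(t)-\bx_i^\circ(t)}{y_i(t)}-\bz^*,\qquad W(t)=\sum_iy_i(t)\|\bu_i(t)\|^2.\]
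By \eqref{eq:method},
\[\bz_i(t)-\bz_i^\circ(t)-\bz^*=\sum_kP_{ik}(t-1)\bu_k(t-1),\qquad
\bu_i(t)=\bz_i(t)-\bz_i^\circ(t)-\bz^*-\frac{\a(t)}{y_i(t)}(\bh_i(t)-\bp_i).\]
Expand the square in the second identity and apply Jensen's inequality to the first. Omitting the argument $t$ on the right, we obtain
\[W(t)\le W(t-1)-2\a\sum_ia_i+2\a\sum_i\|\bh_i-\bp_i\|\|\bz_i^\circ\|+\frac{\a^2}{\delta}\sum_i\|\bh_i-\bp_i\|^2.\]
Here $\a/\delta\le n\Gamma\a\le n\e$, by Lemma~\ref{lem:key}(a) and $\a(t)\le S(t)/t$. Using $2x\le1+x^2$ and Lemma~\ref{lem:dir}, we find a constant $C_2$ such that for large $t$,
\[W(t)\le W(t-1)-\a(2-C_2\ell\e)\sum_ia_i+C_2\a\e.\]
The middle term is eventually nonpositive because $\ell\e\to0$. By \eqref{eq:cond}, $W$ is bounded. Since $\bar\bx(t)-\bz^*=\sum_i(y_i(t)/n)\bu_i(t)$, we have $n\|\bar\bx(t)-\bz^*\|^2\le W(t)$, so $\bar\bx(t)$ is bounded too.

Now let $M(t)=\max_i\|\bz_i(t)\|$. Lemmas~\ref{lem:key}(a) and \ref{lem:dir} give, for $t\ge2$,
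\[M(t)\le\|\bar\bx(t-1)\|+X+2nC_1\e(t)\Big(\ell(t)+\max_{s<t}M(s)\Big).\]
For large $t$, the right side is at most a constant plus $\frac12\max_{s<t}M(s)$. Hence $M$ is bounded.
\end{pf}

From here the proof of Theorem~\ref{thm:main} follows \cite{NO}, and the next lemma is a local form of the basic inequality of that paper. Write $e(t)=F(\bar\bx(t-1))-F^*$. Note that $\bar\bx(t-1)=\sum_i(y_i(t)/n)\bz_i(t)$ is a convex combination of the $\bz_i(t)$.

\begin{lemma}\label{lem:basic}
Suppose that $\bh_i(t)=\bg_i(t)$ for all $i$, and that the subgradients of $f_i$ have norm at most $L_i$ on a convex set containing all $\bz_j(t)$. Then for every $\bv$,
\[\a(t)\big(F(\bar\bx(t-1))-F(\bv)\big)\le\frac n2\left(\|\bar\bx(t-1)-\bv\|^2-\|\bar\bx(t)-\bv\|^2\right)+b(t),\]
where $b(t)=2\a(t)LE(t)+\a(t)^2L^2/(2n)$.
\end{lemma}
\begin{pf}
Expand $\|\bar\bx(t)-\bv\|^2$ using $\bar\bx(t)=\bar\bx(t-1)-(\a(t)/n)\sum_i\bg_i(t)$, and apply
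\[\bg_i(t)'(\bar\bx(t-1)-\bv)\ge f_i(\bz_i(t))-f_i(\bv)-L_iE(t)\ge f_i(\bar\bx(t-1))-f_i(\bv)-2L_iE(t).\]
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:bounded}, all iterates lie in one ball, on which the subgradients of the finite convex functions $f_i$ are bounded. So the $\bh_i(t)$ are bounded, and in case (i) they eventually equal $\bg_i(t)$. Lemma~\ref{lem:key}(a) and $S(t)\ge\a(1)$ give $E(t)=O(\e(t))$. Thus Lemma~\ref{lem:basic} applies for large $t$, with $\sum b(t)<\infty$.

For each $\bv\in Z^*$, the nonnegative quantity $\frac n2\|\bar\bx(t)-\bv\|^2+\sum_{s>t}b(s)$ eventually decreases at step $t$ by at least $\a(t)e(t)\ge0$. Hence $\|\bar\bx(t)-\bv\|$ converges and $\sum\a(t)e(t)<\infty$. Since $\sum\a(t)=\infty$, we have $\liminf e(t)=0$, so $\bar\bx(t)$ has a limit point in $Z^*$. Taking this point as $\bv$ shows that $\bar\bx(t)$ converges to it. So does every $\bz_i(t)$, because $E(t)\to0$. Finally, convexity gives
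\begin{equation}\label{eq:avg}
F(\widetilde\bz_i(t))-F^*\le\frac1{S(t)}\sum_{s=1}^t\a(s)\big(e(s)+LE(s)\big),
\end{equation}
and the sum on the right is bounded.
\end{pf}

To dispense with time averaging, we use the comparison of suffix averages from \cite{ShZ}, in the weighted form of \cite{LRZ}.

\begin{lemma}\label{lem:last}
Run the original method with bounded subgradients. If $b(s)\le D/s$ for $1\le s\le t$, then
\[\sum_{s=1}^t\a(s)e(s)\le\frac{nR^2}2+D(1+\ln t),\qquad t\,\a(t)e(t)\le\frac{nR^2}2+3D(1+\ln t).\]
\end{lemma}
\begin{pf}
The first bound is the sum of Lemma~\ref{lem:basic} with $\bv=\bz^*$. Let $q(s)=\a(s)e(s)$, and let $m_k$ be the average of $q(t-k+1),\ldots,q(t)$. For $1\le k<t$, sum Lemma~\ref{lem:basic} over $t-k\le s\le t$ with $\bv=\bar\bx(t-k-1)$. Since $\a$ is non-increasing and $e\ge0$,
\[k(k+1)(m_k-m_{k+1})=\sum_{s=t-k}^t(q(s)-q(t-k))\le\sum_{s=t-k}^t\a(s)(e(s)-e(t-k))\le\frac{(k+1)D}{t-k}.\]
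Therefore $q(t)=m_1\le m_t+\sum_{k=1}^{t-1}D/(k(t-k))\le m_t+2D(1+\ln t)/t$. The first bound controls $m_t$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:thresh}(a) and (b)]
In (a), Corollary~\ref{cor:log} gives \eqref{eq:cond}. It also gives $\e(t)\ln(e+t)\to0$, since $\sigma<2\beta-1<\beta$.

In (b), Lemma~\ref{lem:key}(a) and Corollary~\ref{cor:log} give
\begin{equation}\label{eq:Elog}
E(t)=O(t^{\sigma-\beta}\ln^2t),
\end{equation}
which tends to $0$. Choose $\mu$ with $\beta<\mu<\min\{1,2\beta-\sigma\}$. Then $b(s)=O(s^{-\mu})$, so Lemma~\ref{lem:last} applies with $D=O(t^{1-\mu})$. It yields $e(t)=O(t^{\beta-\mu}\ln t)$. Hence $F(\bz_i(t))-F^*\le e(t)+LE(t)\to0$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:rate}]
(a) For $s\le t$, we have $\kappa_s(s)\le\sqrt{\Gamma/s}$ and $\e(s)\le2\gamma\Gamma/\sqrt s$. So $E(s)\le M/\sqrt s$ with $M=\sqrt\Gamma X+4\gamma\Gamma L$. Apply Lemma~\ref{lem:last} with $D=2\gamma LM+\gamma^2L^2/(2n)$. Use \eqref{eq:avg} and $S(t)\ge\gamma\sqrt t$ for the average, and $F(\bz_i(t))-F^*\le e(t)+LE(t)$ for the last iterate. Both errors are at most
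\[\frac{nR^2}{2\gamma\sqrt t}+\left(7LM+\frac{3\gamma L^2}{2n}\right)\frac{1+\ln t}{\sqrt t},\]
which implies the claim.

(b) With $\a=\gamma/\sqrt t$, we have $\kappa_s(s)\le\kappa_t(s)$ and $\e(s)\le\a\Gamma$ for $s\le t$. Hence $\sum_{s\le t}E(s)\le\Gamma X+2t\a\Gamma L$. Sum Lemma~\ref{lem:basic} with $\bv=\bz^*$ and substitute in \eqref{eq:avg}.

The bounds on $\Gamma$ follow from Lemma~\ref{lem:key}(b) and (c).
\end{pf}

\section{Counterexamples and Lower Bounds}\label{sec:ex}
Except in Theorem~\ref{thm:lower}(a), we use a single family of networks. Let $n\ge3$, and fix {\em up times} $s_0<s_1<\cdots$. In the {\em ladder sequence}, node $k$ always sends to nodes $1,\ldots,k$. At up times it also sends to $k+1$, if $k<n$. An interval is connecting exactly when it contains an up time. Fixed graphs of this shape are known to have factorially unbalanced stationary distributions \cite{ACP}.

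Column $k$ of $A(t)$ is uniform on an initial segment of the nodes, whose length is non-decreasing in $k$. So right multiplication by $A(t)$ preserves non-decreasing row vectors, and also non-increasing ones. It follows that $K_{nj}(t,s)$ is non-decreasing in $j$ and $K_{1j}(t,s)$ is non-increasing in $j$. Since $\sum_jy_j(s)K_{ij}(t,s)=0$, we conclude that
\begin{equation}\label{eq:signs}
K_{nn}(t,s)\ge0\ge K_{n1}(t,s),\qquad K_{11}(t,s)\ge0\ge K_{1n}(t,s).
\end{equation}

\begin{lemma}\label{lem:ladder}
If $s_m\ge4n\ln(2n)$, then
\[y_n(s_{m+n-1})\le2n^2\prod_{k=0}^{n-2}(k+2)^{-(s_{m+k+1}-s_{m+k})}.\]
\end{lemma}
\begin{pf}
Write $(a)_r=a(a-1)\cdots(a-r+1)$, and consider the factorial moments
\[q_r(t)=\frac1n\sum_{k=1}^n(k-1)_r\,y_k(t).\]
Thus $q_0=1$, and $q_r=0$ for $r\ge n$. The average of $(a)_r$ over $a=0,\ldots,b$ is $(b)_r/(r+1)$, and $(b+1)_r=(b)_r+r(b)_{r-1}$. Hence for $r\ge1$,
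\begin{equation}\label{eq:mom}
q_r(t+1)\le\frac{q_r(t)+rq_{r-1}(t)}{r+1}\ \hbox{ at up times},\qquad q_r(t+1)=\frac{q_r(t)}{r+1}\ \hbox{ otherwise}.
\end{equation}
Since $q_r(0)\le n^n$ and $(1+r/2)/(r+1)\le3/4$, induction on $t$ gives $q_r(t)\le1+2^rn^n(3/4)^t$. In particular, all $q_r(s_m)$ are at most $2$.

Let $\mu_k=\max_{r\ge k}q_r(s_{m+k})$. By \eqref{eq:mom},
\[\mu_{k+1}\le(k+2)^{1-(s_{m+k+1}-s_{m+k})}\mu_k.\]
Multiply these inequalities for $0\le k\le n-2$, and use $\mu_0\le2$ and $y_n=n^2q_{n-1}/n!$.
\end{pf}

For Theorem~\ref{thm:thresh}, we take $s_0=2$ and $s_{m+1}=s_m+\lceil c\ln s_m\rceil$. This {\em logarithmic ladder} belongs to $\mathcal G(c)$: if $s_m<t\le s_{m+1}$, then $[t,t+\lceil c\ln t\rceil)$ contains $s_{m+1}$. Lemma~\ref{lem:ladder} gives $y_n(s_{m+n-1})\le2n^2s_m^{-\sigma}$ for large $m$. As $s_{m+n-1}/s_m\to1$,
\begin{equation}\label{eq:weak}
y_n(t)=O(t^{-\sigma})\qquad\hbox{along the up times.}
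\end{equation}

\begin{pf}[Proof of Theorems~\ref{thm:thresh}(d) and \ref{thm:lower}(b)]
On a ladder sequence, take $f_1(z)=z+z_+$, $f_n(z)=-z$, all other functions zero, and $x(0)=0$. Then $F(z)=z_+$, $F^*=0$ and $L=3$. Node $1$ uses the subgradient $1$ at every $z\le0$.

If $z_1(s)\le0$ for all $s<t$, then $\bar x(t-1)=0$, and \eqref{eq:unroll} becomes
\[z_i(t)=\sum_{s=1}^{t-1}\a(s)\big(K_{in}(t,s)-K_{i1}(t,s)\big).\]
By \eqref{eq:signs}, $z_1(t)\le0$, so this formula holds for all $t$. For $i=n$, every term is nonnegative. Since $A_{nn}=1/n$ and $A_{n1}=0$, the last term gives
\begin{equation}\label{eq:jump}
z_n(t)\ge\frac{\a(t)}{n\,y_n(t)}\qquad(t\ge2).
\end{equation}
On the logarithmic ladder with $\sigma\ge\beta$, \eqref{eq:weak} and \eqref{eq:jump} keep $z_n(t)$ above a positive constant at large up times. This proves Theorem~\ref{thm:thresh}(d).

For Theorem~\ref{thm:lower}(b), let the up times be those congruent modulo $nB$ to one of
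\[0,\ B,\ \ldots,\ (n-2)B,\ nB-1.\]
Every block contains one of them. The spacings in this list equal $B$, except for the last, which is $2B-1$. For $k\ge4n$, apply Lemma~\ref{lem:ladder} from the up time $(k-1)nB$ to obtain $y_n(knB-1)\le2n^3/(n\cdot n!)^B$. By \eqref{eq:jump} and $z_n\ge0$,
\[S(t)\widetilde z_n(t)\ge\frac{\gamma^2(n\cdot n!)^B}{2n^5B}\sum_{k=4n}^{\lfloor t/(nB)\rfloor}\frac1k
\ge\frac{\gamma^2(n\cdot n!)^B}{2n^5B}\ln\frac{t}{4n^2B}.\]
Dividing by $S(t)\le2\gamma\sqrt t$ completes the proof.
\end{pf}

In the next example, node $n$ is repeatedly thrown a distance of about $t^{\sigma-\beta}$ from the solution set. There it meets subgradients that push the network along that set. The direction of the push alternates from one distance scale to the next.

\begin{pf}[Proof of Theorem~\ref{thm:thresh}(c)]
Use the logarithmic ladder and zero initial vectors. Write $\bz_i=(u_i,v_i)$ and $\bar\bx=(\bar u,\bar v)$. For $k\ge1$, put $t_k=2^{k!}$ and $\nu_k=t_k^{\sigma-\beta}/k$, and define
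\[\psi_k(u,v)=\big(v-\nu_k(1+(-1)^ku)\big)_+,\qquad\psi=\sum_{k\ge1}2^{-k-1}\psi_k.\]
Take $f_1=v+|v|$, $f_n=-v+\psi$, and all other functions zero. These functions are convex and Lipschitz, and $F=|v|+\psi$ attains its minimum $0$ at the origin. The $v$-component of a subgradient lies in $[0,2]$ for $f_1$, and in $[-1,-1/2]$ for $f_n$.

{\em Step 1: $\bar v(t)=O(\a(t))$.} The first entry of every column of $A(t)$ is at least $1/n$. Thus $y_1(t)\ge1$, and $A(t)$ contracts the $1$-norm of zero-sum vectors by the factor $1-1/n$. Applying this to the difference between the $j$th unit vector and $y(s)/n$ gives $|K_{1j}(t,s)|\le2(1-1/n)^{t-s}$. By \eqref{eq:unroll} and $\a(s)\le(1+t-s)\a(t)$, there is $C\ge1$ with
\[|v_1(t)-\bar v(t-1)|\le C\a(t).\]
One step changes $\bar v$ by at most $3\a(t)/(2n)\le\a(t)$. If $|\bar v(t-1)|>C\a(t)$, then $v_1(t)$ has the sign of $\bar v(t-1)$, and the step moves $\bar v$ toward zero by at least $\a(t)/(2n)$. Therefore
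\[|\bar v(t)|\le\max\left\{|\bar v(t-1)|-\frac{\a(t)}{2n},\ (C+1)\a(t)\right\}.\]
Let $\zeta(t)=(|\bar v(t)|-(C+1)\a(t))_+$. Since $\a(t-1)-\a(t)=o(\a(t))$, we have $\zeta(t)\le(\zeta(t-1)-\a(t)/(4n))_+$ for large $t$. As $\sum\a(t)=\infty$, eventually $\zeta(t)=0$.

{\em Step 2: the displacement of node $n$.} By \eqref{eq:signs}, every contribution to the $v$-component of \eqref{eq:unroll} for $i=n$ is nonnegative. The one with $s=t-1$ and $j=n$ gives
\[v_n(t)-\bar v(t-1)\ge\frac{\a(t-1)}{2n}\left(\frac1{y_n(t)}-1\right).\]
Combining this with Step 1, \eqref{eq:weak} and \eqref{eq:Elog}, we find $c_1>0$ such that
\begin{equation}\label{eq:two}
v_n(t)\ge c_1t^{\sigma-\beta}\ \hbox{ at large up times},\qquad|v_n(t)|=O(t^{\sigma-\beta}\ln^2t)\ \hbox{ at all large times}.
\end{equation}

{\em Step 3: drift.} Suppose that some $\bz_i(t)$ converges. By \eqref{eq:Elog}, $\bar u(t)$ and $u_n(t)$ tend to a common limit $u_\infty$. Assume that $u_\infty\le0$; otherwise reverse the sign of $u$ and exchange even and odd indices below. Let $k$ be large and even, and let $t_k<t\le2t_k$. Then $u_n(t)\le1/2$. We examine the $u$-component of $\bg_n(t)$ by splitting $\psi$ into its first $k$ terms and the tail.

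By \eqref{eq:two} and $\nu_{k-1}=t_k^{(\sigma-\beta)/k}/(k-1)$, we have $v_n(t)<\nu_{k-1}/2$. So the terms with odd index below $k$ vanish near $\bz_n(t)$. The terms with even index contribute nonpositive amounts. At an up time, \eqref{eq:two} gives $v_n(t)>2\nu_k$, so the $k$th term contributes exactly $-2^{-k-1}\nu_k$. The tail contributes at most $\nu_{k+1}$.

The interval $(t_k,2t_k]$ contains at least $c_2t_k/\ln t_k$ up times, for some $c_2>0$. Since only $f_n$ depends on $u$,
\[n\big(\bar u(2t_k)-\bar u(t_k)\big)\ge\frac{c_2t_k}{\ln t_k}\,(2t_k)^{-\beta}\,2^{-k-1}\nu_k-t_k\nu_{k+1}.\]
The first term is a positive multiple of $t_k^{1+\sigma-2\beta}/(k2^k\ln t_k)$, which tends to infinity because $\sigma>2\beta-1$. The second is at most $t_k^{1-(k+1)(\beta-\sigma)}$, which tends to zero. This contradicts the convergence of $\bar u$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:lower}(a)]
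At every time some node has weight at least $1$. So there are fixed nodes $i,j$ and an infinite set of times $t$ along which $y_i(t+1)\to\delta_\infty$, $y_i(t+1)<1/n$ and $y_j(t)\ge1$. At these times $j\notin N_i^{\rm in}(t)$; in particular, $j\ne i$. Take $f_i(z)=-z$, $f_j(z)=z+|z|$, and all other functions zero, so that $F(z)=|z|$. At the chosen times,
\[z_i(t+1)=\sum_kP_{ik}(t)z_k(t)+\frac{\a(t)}{d_i(t)y_i(t+1)}.\]
Hence $F(z_i(t+1))+\max_kF(z_k(t))\ge\a(t)/(ny_i(t+1))$, which gives the first claim.

If the sequence has period $p$, choose a stochastic vector $\pi$ fixed by $\Phi(p,0)$. Then $\pi(t)=\Phi(t,0)\pi$ is periodic, and $y(t)\ge\pi(t)$ entrywise. Also $|\pi_i(t)/y_i(t)-1/n|\le\kappa_t(t)\to0$ by Lemma~\ref{lem:key}. Therefore $\delta_\infty=n\min_{i,t}\pi_i(t)\le n\inf_t\delta(t)$.
\end{pf}

\section{Conclusions}\label{sec:concl}
Subgradient-push tolerates connectivity intervals of length $c\ln t$ and, with a safeguard that eventually stops acting, convex functions of arbitrary growth. For the stepsize $t^{-\beta}$, the critical value of $c$ is $(2\beta-1)/\ln(n!)$ for convergence of the iterates. For convergence of the objective values under bounded subgradients, it is $\beta/\ln(n!)$. Under uniform connectivity, the worst-case constant in the rate is $(n\cdot n!)^B$ up to polynomial factors.

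Three questions remain. We have not decided whether the iterates converge on the boundary $c\ln(n!)=2\beta-1$. The polynomial factors in Theorems~\ref{thm:rate} and \ref{thm:lower} do not match. Finally, we do not know whether a safeguard extends Theorem~\ref{thm:thresh}(b) to all convex functions.

\end{document}
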